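\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Trs}{\mathsf{Tr}}
\newcommand{\TopK}{\mathsf{TopK}}
\newcommand{\Opt}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Switching the Simulator: The Moderate-Confidence Complexity\\ of Best-Arm Identification for Arbitrary Measures}
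\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adaptive samples are needed to find the best of $n$ arms, at constant confidence, when the reward distributions are known but their order is not. The answer holds up to universal constants for every instance, with no assumption on the distributions. It is the value of a stopping problem for a single stream of samples: the least total time in which one sequential test can reject each suboptimal distribution while sparing the best one with probability $1/2$. This replaces the permutation lower bound of Simchowitz, Jamieson and Recht by a tight one. It implies the recently proved gap-entropy lower bound for Gaussian arms and extends that bound to arbitrary measures. It also shows that in general both earlier formulas can miss a factor of $\log n$. For Gaussian arms we obtain the complexity at every confidence level, show that a doubly-logarithmic factor which was believed removable is necessary, and determine the instance-wise complexity of top-$k$ identification up to constants. The proof switches the identities of four arms along a random path without changing the run of the algorithm.
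\end{abstract}

\section{Introduction}

In best-arm identification, a learner samples adaptively from $n$ distributions $\nu=(\nu_1,\dots,\nu_n)$ and must name the best one, with error probability at most $\delta$. The learner often knows that $\nu$ lies in some class $\calS$. Among classes that treat all labels alike, the smallest consists of the rearrangements of $\nu$. A lower bound for this \emph{permutation problem} therefore holds under every symmetric form of prior knowledge.

As $\delta\to0$, sample complexity is described by change-of-measure bounds \cite{MT,KCG,GK}. Simchowitz, Jamieson and Recht \cite{SJR} showed that these can be far too small when $\delta$ is a constant. With a technique they call the Simulator, they proved that the permutation problem costs at least the sum of the inverse symmetrized $\KL$ divergences between the best arm and the others. The technique has since been applied to other identification problems \cite{KJ,MJTN}. In 2026, Aronow, Kallus and Lopatto \cite{AKL} and Yao, Zhao and Zhou \cite{YZZ} proved the gap-entropy conjecture of Chen and Li \cite{CL}. Their theorem adds an entropy factor to the sum, for Gaussian arms and for algorithms that are correct on all Gaussian instances.

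This paper determines the complexity of the permutation problem for arbitrary measures. A sum of pairwise costs falls short of it for two reasons.
\begin{enumerate}
\item The best arm can be mistaken for a suboptimal arm at many different \emph{times}. Gap entropy accounts for this effect.
\item It can also be mistaken in many different \emph{ways}, because a test that rejects one suboptimal distribution may be useless against another. This effect depends on how the suboptimal arms relate to each other. It is absent for scalar Gaussians, where all of them lie in the same direction from the best arm.
\end{enumerate}
Both effects already arise when one tests a single arm. Our main theorem says that, up to constants, the bandit problem is no easier than this one-arm problem. An algorithm can compare arms, revisit them, and reason by elimination from the fact that each distribution occurs exactly once. None of this saves more than a constant factor over running one fixed test on each arm separately.

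Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the results and compares them with earlier work, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:switch} introduces the switching technique, which Section~\ref{sec:apply} uses to prove the main lower bound. Section~\ref{sec:conclusion} lists what remains open. Deferred proofs are in Appendices~\ref{app:upper}--\ref{app:topk}.

\section{Preliminaries}\label{sec:prelim}

An instance is a tuple $\nu=(\nu_1,\dots,\nu_n)$, $n\ge2$, of probability measures on a standard Borel space $\mathcal X$. We index the best arm by $1$ and put $B=\{2,\dots,n\}$. Our only assumption is that $\nu_b\neq\nu_1$ for $b\in B$; the reason arm $1$ is called best plays no role. For a permutation $\pi\in\bS_n$, the instance $\pi(\nu)$ has $\nu_a$ at index $\pi(a)$, and $\bS_n(\nu)$ is the set of these instances.

Following \cite{SJR}, we let an algorithm read a \emph{transcript}. This is an array whose row $a$ is an infinite i.i.d.\ sequence from $\nu_a$, and a pull of arm $a$ reveals the next entry of that row. The algorithm has an independent random seed. Its \emph{run} consists of the sequence of indices it pulls and, if it stops, its output $\hat a$. We write $N_a$ for the number of pulls of arm $a$ and $T=\sum_aN_a$.

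\begin{definition}
An algorithm is $\delta$-correct over a class $\calS$ if, on each instance in $\calS$, it stops almost surely and returns the best arm with probability at least $1-\delta$. For $\calS\supseteq\bS_n(\nu)$, let
\[
\Opt_{\calS}(\nu,\delta)=\inf\big\{\E_{\pi\sim\bS_n}\E_{\pi(\nu),\Alg}[T]:\ \Alg\text{ is $\delta$-correct over }\calS\big\},
\]
where $\pi$ is uniform. We drop the subscript when $\calS=\bS_n(\nu)$.
\end{definition}

An algorithm is \emph{symmetric} if, for every fixed transcript, permuting the rows permutes the law of the run in the same way. Shuffling the rows at random before starting makes any algorithm symmetric. It preserves correctness over $\bS_n(\nu)$ and turns $\E_\nu[N_b]$ into the average $\E_\pi\E_{\pi(\nu)}[N_{\pi(b)}]$ \cite[Lemma 1]{SJR}.

We use the squared Hellinger distance and the symmetrized $\KL$ divergence,
\[
h_b=1-\int\sqrt{d\nu_1\,d\nu_b}\in(0,1],\qquad J_b=\KL(\nu_1,\nu_b)+\KL(\nu_b,\nu_1)\in[4h_b,\infty],
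\]
and three standard facts.
\begin{itemize}
\item[(F1)] In a product measure, replacing $t_b$ factors $\nu_b$ by $\nu_1$, for each $b$, changes the measure by at most $(2\sum_bt_bh_b)^{1/2}$ in total variation.
\item[(F2)] The two error probabilities of the likelihood ratio test between $\nu_1^{\otimes t}$ and $\nu_b^{\otimes t}$, with threshold one, sum to at most $e^{-th_b}$.
\item[(F3)] If an algorithm stops almost surely on $\nu$ and $\nu'$, and the event $F$ is determined by the time it stops, then $\sum_a\E_\nu[N_a]\KL(\nu_a,\nu_a')\ge\kl(\Pr_\nu[F],\Pr_{\nu'}[F])$, where $\kl$ is the binary relative entropy \cite[Lemma 1]{KCG}.
\end{itemize}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{Statements of the Lower Bounds}\label{sec:results}

We start from the bound to be improved.

\begin{proposition}[{\cite[Theorem 1]{SJR}}]\label{prop:old}
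For every instance, $\Opt(\nu,1/8)\gtrsim\sum_{b\in B}1/J_b$.
\end{proposition}

To see what it leaves out, fix $\Delta\in(0,1]$ and consider two instances on $\mathbb R^n$:\footnote{The example can be made real-valued, with arm $1$ having the largest mean. Apply a Borel injection $\mathbb R^n\to\mathbb R$ that stays within $\Delta/3$ of $x\mapsto-\sum_ix_i$.}
\begin{equation}\label{eq:example}
\nu_1^{\parallel}=\nu_1^{\perp}=\calN(0,I_n),\qquad \nu_b^{\parallel}=\calN(\Delta e_2,I_n),\qquad \nu_b^{\perp}=\calN(\Delta e_b,I_n)\qquad(b\in B).
\end{equation}
For each $b$, the pairs $(\nu_1^\parallel,\nu_b^\parallel)$ and $(\nu_1^\perp,\nu_b^\perp)$ differ by an isometry. Any bound built from divergences between the best arm and the others thus treats the two instances alike. Yet to recognize a suboptimal arm one must watch one coordinate in $\nu^\parallel$ and $n-1$ coordinates in $\nu^\perp$. The following quantity registers the difference.

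\begin{definition}[Screens]
A \emph{screen of level $\alpha$} is a possibly randomized stopping time $\sigma\in\{1,2,\dots,\infty\}$ for a single i.i.d.\ stream, such that $\Pr_{\nu_1}[\sigma<\infty]\le\alpha$. The \emph{screening cost} of $\nu$ is
\[
V(\nu)=\inf\Big\{\sum_{b\in B}\E_{\nu_b}[\sigma]:\ \sigma\text{ is a screen of level }1/2\Big\}.
\]
\end{definition}

A screen of finite cost is a test of power one in the sense of Robbins and Siegmund \cite{RS}. Running $j$ independent copies of a screen one after another raises its level to the power $j$ and multiplies its cost by $j$. The choice of $1/2$ therefore affects only constants.

\begin{theorem}[Complexity of Permutations]\label{thm:main}
Let $\nu$ be any instance. If $\Alg$ is $1/8$-correct over $\bS_n(\nu)$, then
\begin{equation}\label{eq:main}
\E_{\pi\sim\bS_n}\E_{\pi(\nu),\Alg}\Big[\sum_{b\in B}N_{\pi(b)}\Big]\ \gtrsim\ V(\nu).
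\end{equation}
This is tight for every instance: $\Opt(\nu,1/8)\asymp V(\nu)$. More generally, for all $\delta\in(0,1/8]$,
\begin{equation}\label{eq:alldelta}
V(\nu)+\max_{b\in B}\frac{\log(1/\delta)}{J_b}\ \lesssim\ \Opt(\nu,\delta)\ \lesssim\ V(\nu)+\max_{b\in B}\frac{\log(1/\delta)}{h_b}.
\end{equation}
\end{theorem}

The lower bounds are proved in Section~\ref{sec:apply}. The two sides of \eqref{eq:alldelta} match for all $\delta$ whenever $\min_bJ_b\asymp\min_bh_b$, as they do in \eqref{eq:example}.

\subsection{Explicit Bounds and the Gaussian Case}

Given finitely many numbers $d_b\in(0,1]$, define for $r\ge0$
\[
G_r=\{b:4^{-r-1}<d_b\le4^{-r}\},\quad H_r=\sum_{b\in G_r}\frac1{d_b},\quad H=\sum_rH_r,\quad \Ent=\sum_{r:H_r>0}\frac{H_r}{H}\log\frac{H}{H_r}.
\]
When the $d_b$ are squared gaps between means, $\Ent$ is the gap entropy of \cite{CL}.

\begin{proposition}[Evaluating the Screening Cost]\label{prop:eval}
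Let $\nu$ be any instance, and compute $H$ and $\Ent$ from $d_b=\min\{1,2\KL(\nu_b,\nu_1)\}$, $b\in B$.
\begin{itemize}
\item[(a)] $\sum_b1/h_b\lesssim V(\nu)\lesssim(\log n)\sum_b1/h_b$.
\item[(b)] $V(\nu)\gtrsim H(1+\Ent)$.
\item[(c)] If $\nu_a=\calN(\mu_a,1)$ with $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$, then $V(\nu)\asymp H(1+\Ent)$.
\item[(d)] In \eqref{eq:example}, $V(\nu^\parallel)\asymp n\Delta^{-2}$ and $V(\nu^\perp)\asymp n\Delta^{-2}\log n$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:eval}. By (a), Theorem~\ref{thm:main} contains Proposition~\ref{prop:old}. By (b), it gives an entropy lower bound for arbitrary measures. By (d), it exceeds both of these by a factor of order $\log n$ on $\nu^\perp$, where $\Ent=0$. In particular, no formula in the divergences between the best arm and the others can be tight on all instances. Part (c) and \eqref{eq:alldelta} give the following, since there $h_b\asymp J_b=d_b=(\mu_1-\mu_b)^2$.

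\begin{corollary}[Gaussian Permutations]\label{cor:gauss}
In the setting of Proposition~\ref{prop:eval}(c), for all $\delta\in(0,1/8]$,
\[
\Opt(\nu,\delta)\asymp H(1+\Ent)+(\mu_1-\mu_2)^{-2}\log(1/\delta).
\]
\end{corollary}

The Gaussian upper and lower bounds of \cite{SJR} differ by a doubly-logarithmic factor, and its authors expected that knowing the means up to a permutation would remove it from the upper bound \cite[Appendix A.1]{SJR}. Corollary~\ref{cor:gauss} shows otherwise. With $4^{R-r}$ arms at gap $2^{-r}$ for $r=1,\dots,R$, we have $n\asymp4^R$ and $\Ent=\log R$, so order $H\log\log n$ samples are necessary.

\subsection{Instance-Specific Complexity of $\TopK$}

In $\TopK$, the learner must return the $k$ arms of largest mean, where $1\le k<n$. Define $\Opt^{(k)}_\calS$ accordingly. Let $\nu_a=\calN(\mu_a,1)$ with $1\ge\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n\ge0$, and set
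\begin{align*}
\Delta_a&=\mu_a-\mu_{k+1},& U_a&=\max_{c>k}\frac{\log(c-k+1)}{(\mu_a-\mu_c)^2}&&(a\le k),\\
\Delta_a&=\mu_k-\mu_a,& U_a&=\max_{c\le k}\frac{\log(k+2-c)}{(\mu_c-\mu_a)^2}&&(a>k).
\end{align*}
The terms $U_a$ come from \cite{SJR}; Chen, Li and Qiao \cite{CLQk} found equivalent ones independently, together with an upper bound that matches up to doubly-logarithmic factors. The next theorem, proved in Appendix~\ref{app:topk}, closes that gap in the instance-wise complexity.

\begin{theorem}\label{thm:topk}
Compute $H$ and $\Ent$ from $d_a=\Delta_a^2$, $a\in[n]$, and let $C_k(\nu)=H(1+\Ent)+\sum_aU_a$. Let $\calG$ be the class of all unit-variance Gaussian instances with a unique top-$k$ set. Then, for $\delta\in(0,1/16]$,
\[
\Opt^{(k)}_{\bS_n(\nu)}(\nu,1/16)\asymp C_k(\nu)\qquad\text{and}\qquad\Opt^{(k)}_{\calG}(\nu,\delta)\asymp C_k(\nu)+H\log(1/\delta).
\]
\end{theorem}

\subsection{Comparison with Aronow et al.\ and Yao et al.}

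The closest results are those of \cite{AKL,YZZ}. For unit-variance Gaussian arms with means in $[0,1]$, and algorithms correct on all such instances, they show that the instance-wise best-arm complexity is of order $H(\log(1/\delta)+\Ent)$. Both lower bounds change two means to reach a common instance with a tie. They then pack disjoint ranges of sample counts, an idea from \cite{CLQ1} that goes back to Farrell \cite{Farrell}. We use such a packing as well, in Step~3 of Proposition~\ref{prop:fraction} and in Proposition~\ref{prop:eval}(b).

Those proofs invoke correctness on instances outside $\bS_n(\nu)$. Symmetry can plausibly replace that step, so we do not regard Corollary~\ref{cor:gauss} as the main advance. The main advance is that Theorem~\ref{thm:main} is tight for all measures. The arguments of \cite{AKL,YZZ} bound the divergence between two suboptimal arms by their divergences from the best arm. In our setting the suboptimal arms may be mutually singular, and the entropy formula is not the right answer.

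In two respects those papers give more than we do. Their lower-bound constants are small, while ours are very large. They also construct a single algorithm that is nearly optimal on all Gaussian instances, while our algorithms are tuned to the instance, as the definition of $\Opt_\calS$ permits.

\section{Screen-and-Verify}\label{sec:alg}

The upper bound combines known ideas. Finding a candidate at constant confidence and then verifying it appears in \cite{Karnin} and \cite[Appendix A.1]{SJR}. Discarding arms by one-arm sequential tests appears in \cite{MTN,AKL}.

Fix a screen $\sigma$ of level $1/4$ with $\sum_b\E_{\nu_b}[\sigma]\le4V(\nu)$, and let
\[
t=\Big\lceil4\sum_{b\in B}h_b^{-1}+\max_{b\in B}h_b^{-1}\log(2/\delta)\Big\rceil.
\]
Repeat the following round, with fresh samples, until an arm is returned.
\begin{enumerate}
\item \textbf{Screen.} Pull the arms cyclically, feeding each to its own copy of $\sigma$. Delete an arm when its copy stops. Halt as soon as one arm is left.
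\item \textbf{Verify.} Pull that arm $t$ more times. Return it if these samples have strictly larger likelihood under $\nu_1$ than under every $\nu_b$, $b\in B$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For $\delta\in(0,1/8]$, Screen-and-Verify is $\delta$-correct over $\bS_n(\nu)$. On each instance of this class, $\E[T]\lesssim V(\nu)+\max_bh_b^{-1}\log(1/\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Lower Bounds via Switching}\label{sec:switch}

To prove \eqref{eq:main} we must turn an algorithm into a screen. One might put the unknown stream in the place of the best arm and simulate the other arms. But if the stream comes from $\nu_b$, the resulting instance has an extra copy of $\nu_b$ and no best arm, and the algorithm has no guarantee there. We instead show that, if no good test exists, the algorithm behaves identically on two transcripts on which it ought to behave differently.

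\subsection{From Tests to Screens}

Fix positive integers $(\tau_b)_{b\in B}$, which will be the sample budgets of the arms. On the space of streams $\Omega=\mathcal X^{\mathbb N}$, define
\[
P_0=\nu_1^{\otimes\mathbb N},\qquad P_b=\nu_b^{\otimes\tau_b}\otimes\nu_1^{\otimes\mathbb N}\quad(b\in B).
\]
Thus $P_b$ is the simulated arm of \cite{SJR}, which imitates the best arm once its budget is spent. Let $p_0,p_b$ be densities with respect to a common dominating measure, and write $P^s$ for an $s$-fold product.

\begin{definition}
A set $A\subseteq B$ is \emph{$(s,\alpha)$-testable} if some event $E\subseteq\Omega^s$ has $P_0^s(E)\le\alpha$ and $P_b^s(E)\ge3/4$ for all $b\in A$.
\end{definition}

Testability is preserved when $s$ increases, and a union of $(s,\alpha_i)$-testable sets is $(s,\sum_i\alpha_i)$-testable. The definition involves no stopping rule, but one can be recovered.

\begin{lemma}\label{lem:screen}
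If $A$ is $(s,1/4)$-testable, then for each integer $j\ge1$ there is a screen $\sigma$ of level $2^{-j}$ with $\E_{\nu_b}[\sigma]\le8(j+3)s\tau_b$ for all $b\in A$.
\end{lemma}

\begin{proof}
Let $E$ witness testability. For $l\ge1$, deal the entries of one stream $x$ cyclically into $8ls$ streams, and group these into $8l$ blocks of $s$. Let $E_l$ be the event that at least half of the blocks lie in $E$. Let $\phi_{l,t}(x_1,\dots,x_t)$ be the probability of $E_l$ when the remaining entries are drawn from $\nu_1$, and let $\sigma_l=\inf\{t\ge1:\phi_{l,t}\ge1/2\}$.

Under $\nu_1$, $(\phi_{l,t})_t$ is a nonnegative martingale, whose mean is at most $e^{-l}$ by Hoeffding's inequality. Hence $\Pr_{\nu_1}[\sigma_l<\infty]\le2e^{-l}$. If the first $t=8ls\tau_b$ entries come from $\nu_b$ and the rest from $\nu_1$, the dealt streams are i.i.d.\ from $P_b$. So $\E_{\nu_b}[\phi_{l,t}]\ge1-e^{-l}$, and Markov's inequality gives $\Pr_{\nu_b}[\sigma_l>8ls\tau_b]\le2e^{-l}$. Take $\sigma=\min_{l\ge j+2}\sigma_l$. Both claims follow from $\sum_{l\ge j+2}2e^{-l}\le2^{-j}$.
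\end{proof}

\subsection{From Algorithms to Tests}

From now on, $\eps=10^{-10}$. Fix a symmetric algorithm and a \emph{marking rule}. This assigns a set of marked arms to each run, commutes with permutations, and marks nothing if the run does not stop. Call $b\in B$ \emph{settled} if it is marked and $N_b\le\tau_b$.

Fix a nonempty set $W\subseteq B$, a positive probability vector $u$ on $W$, and a set $\calD\subseteq[n]\setminus W$ of $m\ge1$ \emph{decoys}. Put $t=\max_{b\in W}\tau_b$. For an array of streams $y=(y_c)_{c\in W\cup\calD}$, define a random transcript $\Sim(y)$ as follows. Draw an independent transcript from $\nu$. For each $b\in W$, overwrite the first $\tau_b$ entries of row $b$ with those of $y_b$. For each $a\in\calD$, overwrite the first $t$ entries of row $a$ with those of $y_a$.

Let $Y$ have independent coordinates $Y_b\sim P_b$ for $b\in W$ and $Y_a\sim P_0$ for $a\in\calD$. Then $\Sim(Y)$ is distributed as a transcript from $\nu$, except that each decoy begins with $t$ samples from $\nu_1$.

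\begin{proposition}[Switching]\label{prop:switch}
Suppose that:
\begin{itemize}
\item[(A1)] for some $\lambda\ge1$ with $\lambda^2\max_bu_b\le\eps^5$, we have $P_b(p_b>\lambda p_0)\le\eps$ for all $b\in W$;
\item[(A2)] on $\Sim(Y)$, each $b\in W$ is settled with probability at least $1-3\eps$;
\item[(A3)] on $\Sim(Y)$, the expected number of marked decoys is at most $\eps$.
\end{itemize}
Then there is an event $E\subseteq\Omega^2$ with
\begin{equation}\label{eq:test}
P_0^2(E)\le\frac1{400m}\qquad\text{and}\qquad\sum_{b\in W}u_bP_b^2(E)\ge\frac1{100}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:switch}. It draws a random path $Z_0,b_1,Z_1,b_2,Z_2,b_3,Z_3$, in which the streams on both sides of $b_j$ look like samples from $P_{b_j}$. There are two ways to place this path in a transcript. We can give $Z_j$ to arm $b_j$ and $Z_0$ to a decoy, or we can give $Z_{j-1}$ to arm $b_j$ and $Z_3$ to the decoy. If \eqref{eq:test} fails, then in either placement the two arms farthest from the decoy stay within their budgets. Together the two placements control all four streams. With positive probability, the algorithm then never reads an entry that tells the placements apart, although it should mark $Z_3$ in one and not in the other.

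\section{Applying Switching to Permutations}\label{sec:apply}

Let $\Alg$ be $1/8$-correct over $\bS_n(\nu)$, and let $\bar N_b=\E_\pi\E_{\pi(\nu),\Alg}[N_{\pi(b)}]$. To prove \eqref{eq:main}, we may assume that $\Alg$ is symmetric and that $\bar N_b<\infty$ for all $b\in B$.

\subsection{Choosing the Budgets}

The first step is the swap argument of \cite{SJR}, in Hellinger form, followed by repetition.

\begin{lemma}\label{lem:budget}
There are a symmetric algorithm $\Alg'$, $\eps$-correct over $\bS_n(\nu)$, and integers $\tau_b$ with $1/h_b\le\tau_b\lesssim\bar N_b$, such that
\begin{equation}\label{eq:range}
\Pr_{\nu,\Alg'}\Big[\frac1{128h_b}<N_b\le\tau_b\Big]\ge1-2\eps\qquad(b\in B).
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\lfloor1/(128h_b)\rfloor$. The probability that $\Alg$ stops with $\hat a=1$ and $N_b\le t$ is unchanged if we redraw all but the first $t$ entries of row $b$ from $\nu_1$. By (F1), it changes by at most $1/8$ if we also redraw the first $t$. Rows $1$ and $b$ are then exchangeable, so the probability is at most $1/2$ by symmetry. Allowing for an incorrect output, $\Pr_{\nu,\Alg}[N_b\le t]\le1/2+1/8+1/8=3/4$. In particular, $\bar N_b\ge\frac14\max\{1,1/(128h_b)\}$.

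Let $\Alg'$ run $\ell$ independent copies of $\Alg$ on fresh samples and return the most frequent answer, breaking ties uniformly. For a large universal $\ell$, both its error probability and $\Pr_{\nu,\Alg'}[N_b\le t]\le(3/4)^\ell$ are at most $\eps$. Take $\tau_b=\lceil\ell\bar N_b/\eps\rceil$ and apply Markov's inequality.
\end{proof}

We use these budgets and the algorithm $\Alg'$ for the rest of the section. Write $\tau(A)=\sum_{b\in A}\tau_b$.

\subsection{Testing a Constant Fraction of the Budget}

\begin{proposition}\label{prop:fraction}
There is a universal $s_0$ such that every nonempty $A\subseteq B$ contains an $(s_0,1/4)$-testable subset $A'$ with $\tau(A')\ge\tau(A)/800$.
\end{proposition}

\begin{proof}
Put $w_b=\tau_b/\tau(A)$ for $b\in A$, and let $s$ be a sufficiently large universal integer.

\medskip\noindent\textbf{Step 1: Arms that can be tested one at a time.}
Call $b\in A$ \emph{loud} if $\{b\}$ is $(s,w_b/4)$-testable, and \emph{quiet} otherwise. The set of loud arms is $(s,1/4)$-testable. We may therefore assume that the quiet arms have $w$-mass at least $1/2$. If $b$ is quiet, (F2) and $\tau_bh_b\ge1$ give
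\begin{equation}\label{eq:q1}
s\le s\tau_bh_b<\log(4/w_b),\qquad\text{and hence}\qquad w_b<4e^{-s}.
\end{equation}
A quiet arm also satisfies
\begin{equation}\label{eq:q2}
P_b(F_b)\le\eps,\qquad\text{where }F_b=\{p_b>w_b^{-1/16}p_0\}.
\end{equation}
Indeed, consider the event that at least $17$ of $s$ streams lie in $F_b$. Since $P_0(F_b)\le w_b^{1/16}$, its $P_0^s$-probability is at most $s^{17}(4e^{-s})^{1/16}w_b\le w_b/4$. If \eqref{eq:q2} failed, its $P_b^s$-probability would be at least $3/4$, and $b$ would be loud.

\medskip\noindent\textbf{Step 2: Windows.}
For $i\ge0$, let $M_i=2^{2^i}$. Partition the quiet arms into the \emph{windows}
\[
W_i=\{b\text{ quiet}:M_i^{-2}<w_b\le M_i^{-1}\}.
\]
By \eqref{eq:q1}, a nonempty window has $M_i^2>e^s/4$. By the choice of $s$, we may thus assume that all indices $i$ below exceed any given constant. Call $W_i$ \emph{heavy} if $w(W_i)\ge M_i^{-1/2}$. The other nonempty windows have total mass at most $1/4$, so the heavy windows have mass at least $1/4$.

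On a heavy window, put $u_b=w_b/w(W_i)\le M_i^{-1/2}$. By \eqref{eq:q2}, condition (A1) holds with $\lambda=M_i^{1/8}$, because $M_i^{-1/4}\le\eps^5$. For $b\in W_i$, \eqref{eq:q1} also gives
\begin{equation}\label{eq:hsmall}
h_b\le\frac{M_i^2\log(4M_i^2)}{\tau(A)}\le\frac{M_i^3}{128\,\tau(A)}.
\end{equation}
Let $\calI_i=\big(\tau(A)M_i^{-3},\ \tau(A)M_i^{-1}\big]$. By \eqref{eq:range} and \eqref{eq:hsmall},
\begin{equation}\label{eq:window}
\Pr_{\nu,\Alg'}[N_b\in\calI_i\text{ and }N_b\le\tau_b]\ge1-2\eps\qquad(b\in W_i).
\end{equation}
Since $M_{i+2}=M_i^4$, no number lies in more than two of the intervals $\calI_i$.

\medskip\noindent\textbf{Step 3: Few windows are hard to test.}
For a heavy window, let $m_i$ be the largest $m\in[n]$ for which some event satisfies \eqref{eq:test} with $W=W_i$, and let $E_i$ be such an event. To see that $m=1$ qualifies, apply Proposition~\ref{prop:switch} with $\calD=\{1\}$, marking every arm except the output. Here $\Sim(Y)$ is a true transcript from $\nu$, so (A2) and (A3) follow from Lemma~\ref{lem:budget}.

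We claim that for every integer $m\ge1$,
\begin{equation}\label{eq:count}
\#\{i:W_i\text{ is heavy and }m_i<m\}\le m+\lceil4m/\eps\rceil.
\end{equation}
This is trivial for $m>n$. Suppose it fails for some $m\le n$, and list the windows in question by increasing index. Form $\calD$ by taking one arm from each of the first $m$, and skip the next window. At least $4m/\eps$ windows remain. Each decoy's count $N_a$ lies in at most two intervals, so some remaining window $W_i$ satisfies
\begin{equation}\label{eq:fewdecoys}
\E_{\nu,\Alg'}\big[\#\{a\in\calD:N_a\in\calI_i\}\big]\le\eps/2.
\end{equation}
Take $W=W_i$, and mark an arm $c$ when the run stops with $N_c\in\calI_i$. Every decoy $a$ belongs to a window of index at most $i-2$, so $h_a\le M_i^{3/4}/\tau(A)$ by \eqref{eq:hsmall}. Also $t=\max_{b\in W_i}\tau_b\le\tau(A)/M_i$ and $m\le i$. By (F1), the total variation distance between $\Sim(Y)$ and a true transcript is at most
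\[
\big(2iM_i^{-1/4}\big)^{1/2}\le\frac{\eps}{2i}\le\frac{\eps}{2m}.
\]
Hence \eqref{eq:window} gives (A2), and \eqref{eq:fewdecoys} gives (A3). Proposition~\ref{prop:switch} now yields $m_i\ge m$, a contradiction. This proves \eqref{eq:count}, which implies $\sum_im_i^{-3}\lesssim1$.

\medskip\noindent\textbf{Step 4: Combining the windows.}
For a heavy window, let $W_i'=\{b\in W_i:P_b^2(E_i)\ge1/200\}$. By \eqref{eq:test}, $u(W_i')\ge1/200$. So $A'=\bigcup_iW_i'$ has $w(A')\ge1/800$.

Take $l$ pairs of streams, and let $\widetilde E_i$ be the event that at least $l/300$ of the pairs lie in $E_i$. If $l$ is a large universal constant, then $P_b^{2l}(\widetilde E_i)\ge3/4$ for all $b\in W_i'$. With $\gamma=3/(4m_i)$, the Chernoff bound gives
\[
P_0^{2l}(\widetilde E_i)\le(\gamma e^{1-\gamma})^{l/300}\le0.97^{\,l/300-3}\,(2.1/m_i)^3,
\]
since $\gamma e^{1-\gamma}\le\min\{0.97,\,2.1/m_i\}$. By Step~3, these probabilities sum to at most $1/4$ for a large universal $l$. Thus $A'$ is $(2l,1/4)$-testable, and we take $s_0=\max\{s,2l\}$.
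\end{proof}

\subsection{Proving Theorem~\ref{thm:main} from Proposition~\ref{prop:fraction}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_1=B$. While $A_j$ is nonempty, take $A_j'\subseteq A_j$ from Proposition~\ref{prop:fraction} and put $A_{j+1}=A_j\setminus A_j'$. The sets $A_j'$ partition $B$, and $\tau(A_j')\le(799/800)^{j-1}\tau(B)$. Lemma~\ref{lem:screen} gives a screen of level $2^{-j-1}$ for $A_j'$. The minimum of these screens, run on one stream, has level $1/2$. Therefore
\[
V(\nu)\le\sum_{j\ge1}8(j+4)s_0\Big(\frac{799}{800}\Big)^{j-1}\tau(B)\lesssim\tau(B)\lesssim\sum_{b\in B}\bar N_b,
\]
which is \eqref{eq:main}.

For a symmetric $\delta$-correct algorithm, apply (F3) to the event $\{\hat a=1\}$ and the instance that swaps arms $1$ and $b$. This gives $J_b\,\E_\nu[T]\ge\kl(1-\delta,\delta)\gtrsim\log(1/\delta)$, completing the lower bound in \eqref{eq:alldelta}. The upper bound is Theorem~\ref{thm:upper}. At $\delta=1/8$ it is of order $V(\nu)$, by Proposition~\ref{prop:eval}(a).
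\end{proof}

\section{Conclusion}\label{sec:conclusion}

At constant confidence, finding the best arm in a shuffled instance costs the same, up to universal constants, as screening the arms separately with one sequential test. Three questions remain open. First, our bound concerns the total over suboptimal arms. We do not know whether every correct algorithm yields one screen with $\E_{\nu_b}[\sigma]\lesssim\bar N_b$ for all $b$ at once. Second, \eqref{eq:alldelta} does not determine the dependence on small $\delta$ when $\min_bJ_b$ is much larger than $\min_bh_b$. Third, our $\TopK$ theorem is Gaussian, and it is natural to ask whether a one-arm problem describes $\TopK$ for arbitrary measures.

\appendix

\section{Upper Bound Proof}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:eval}(a), $V(\nu)$ is finite, so the required screen exists. Consider one round, and let $\sigma_b$ be the stopping time of the copy fed by $\nu_b$. The screening step pulls that arm at most $\sigma_b$ times, and it pulls the best arm at most $\max_{b\in B}\sigma_b$ times. Its expected cost is thus at most $8V(\nu)$. The best arm survives it with probability at least $3/4$.

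By (F2), verification rejects the best arm with probability at most $\sum_be^{-th_b}\le\sum_b1/(th_b)\le1/4$. It accepts a suboptimal candidate with probability at most $\max_be^{-th_b}\le\delta/2$. Each round therefore ends the algorithm with probability at least $9/16$, and the expected number of rounds is below $2$. Hence the error probability is at most $\delta$, and $\E[T]\le2(8V(\nu)+t)$. Finally, $\sum_b1/h_b\lesssim V(\nu)$ by Proposition~\ref{prop:eval}(a).
\end{proof}

\section{Proofs for Section~\ref{sec:switch}}\label{app:switch}

\subsection{Planting One Stream}

We need to know that overwriting one randomly located stream is hard to detect. The proof is the truncated second moment argument of sparse detection (see \cite{IS}).

\begin{lemma}\label{lem:plant}
Let $(\beta,Z)\in W\times\Omega$ be independent of $Y$, with density $\rho$ with respect to the measure $u_bP_b(dz)$. Let $Y'$ be $Y$ with coordinate $\beta$ replaced by $Z$. Then for every $\Lambda>0$,
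\[
\TV(Y',Y)\le\Pr[\rho(\beta,Z)>\Lambda]+\sqrt{\Lambda\max_bu_b}.
\]
\end{lemma}

\begin{proof}
The likelihood ratio of $Y'$ with respect to $Y$, evaluated at $Y$, is $\sum_{b\in W}u_b\rho(b,Y_b)$. Write it as $S'+S''$, where $S''$ collects the terms with $\rho(b,Y_b)>\Lambda$. Then $\E S''=\Pr[\rho(\beta,Z)>\Lambda]$. By independence,
\[
\mathrm{Var}(S')\le\sum_bu_b^2\Lambda\,\E\rho(b,Y_b)\le\Lambda\max_bu_b.
\]
The lemma follows from $2\TV(Y',Y)=\E|S'+S''-1|\le\sqrt{\mathrm{Var}(S')}+2\E S''$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:switch}}

Let $Q=\sum_bu_bP_b^2$, with density $q$, and let $E=\{q>400m\,p_0\otimes p_0\}$. Then $P_0^2(E)\le1/(400m)$. We assume that $Q(E)<0.01$ and derive a contradiction.

\medskip\noindent\textbf{Step 1: A reversible path.}
Let $\bar P=\sum_bu_bP_b$, with density $\bar p$, and let $g_b=p_b/\bar p$. Draw $(Z_0,b_1,Z_1,b_2,Z_2,b_3,Z_3)$ from the law
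\begin{equation}\label{eq:path}
\prod_{j=0}^3\bar P(dz_j)\ \prod_{j=1}^3u_{b_j}\,g_{b_j}(z_{j-1})\,g_{b_j}(z_j).
\end{equation}
This is a Markov chain: $Z_0\sim\bar P$, then $b_j=b$ with probability $u_bg_b(Z_{j-1})$, and then $Z_j\sim P_{b_j}$. Its law is invariant under reversal. The pair $(Z_0,Z_1)$ has law $Q$, and each adjacent pair $(b,Z)$ has law $u_bP_b(dz)$. Since $\bar P(\bar p<\eps p_0)\le\eps$, (A1) gives
\begin{equation}\label{eq:gbound}
\Pr[g_b(Z)>\lambda/\eps]\le2\eps\qquad\text{for each adjacent pair }(b,Z).
\end{equation}
It follows that, for $j=2,3$,
\begin{equation}\label{eq:distinct}
\Pr\big[b_j\in\{b_1,\dots,b_{j-1}\}\big]\le2\eps+2(\lambda/\eps)\max_bu_b\le3\eps.
\end{equation}
By \eqref{eq:path}, the pair $(b_1,b_2)$ is exchangeable, so $\Pr[\tau_{b_2}\le\tau_{b_1}]\ge1/2$. Given $b_2$, the arms $b_1$ and $b_3$ are i.i.d. By Jensen's inequality and \eqref{eq:distinct}, the event
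\[
O=\big\{b_1,b_2,b_3\text{ are distinct and }\tau_{b_2}\le\min\{\tau_{b_1},\tau_{b_3}\}\big\}
\]
has probability at least $1/4-6\eps$.

\medskip\noindent\textbf{Step 2: Hiding the path.}
Draw $a$ uniformly from $\calD$, with $a$, $Y$ and the path independent, and put $b_0=a$. For $S\subseteq\{0,1,2,3\}$, let $Y^S$ be the array obtained from $Y$ by writing $Z_j$ into coordinate $b_j$, for $j\in S$ in increasing order. We claim that
\begin{equation}\label{eq:hide}
\TV\big((Y^{0123},a,b_j),\ (Y^{0},a,b_j)\big)\le12\eps\qquad(j=2,3).
\end{equation}

Fix $i\in\{1,2\}$, and condition on $a$ and on all path variables other than $(b_i,Z_i)$. By \eqref{eq:path}, the conditional density of $(b_i,Z_i)$ with respect to $u_bP_b(dz)$ is
\[
\rho(b,z)=\frac{g_b(Z_{i-1})\,g_{b_{i+1}}(z)}{\psi(Z_{i-1},b_{i+1})},
\]
where the normalizer $\psi$ is the density of $(Z_{i-1},b_{i+1})$ with respect to $\bar P\otimes u$. In particular, $\Pr[\psi(Z_{i-1},b_{i+1})<\eps]\le\eps$. With $\Lambda=\lambda^2/\eps^3$, \eqref{eq:gbound} then gives $\Pr[\rho(b_i,Z_i)>\Lambda]\le5\eps$, and (A1) gives $\sqrt{\Lambda\max_bu_b}\le\eps$. Apply Lemma~\ref{lem:plant} conditionally and average. We find that $Y^{\{i\}}$ and $Y$ are within $6\eps$ in total variation, jointly with the conditioning variables.

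The other writes are determined by those variables, and the write into $\calD$ commutes with the writes into $W$. Taking $i=1$, we see that $(Y^{0123},a,b_2,b_3)$ is within $6\eps$ of $(Y^{023},a,b_2,b_3)$. Taking $i=2$, we see that $(Y^{023},a,b_3)$ is within $6\eps$ of $(Y^{03},a,b_3)$. The last triple has the law of $(Y^0,a,b_3)$, because $Z_3\sim P_{b_3}$ given all other variables. This proves \eqref{eq:hide} for $j=3$.

For $j=2$, note that when $b_3\ne b_2$, the last write replaces one independent draw from $P_{b_3}$ by another. By \eqref{eq:distinct}, $(Y^{023},a,b_2)$ is thus within $3\eps$ of $(Y^{02},a,b_2)$. This has the law of $(Y^0,a,b_2)$, because $Z_2\sim P_{b_2}$ given $(Y,a,Z_0,b_2)$.

\medskip\noindent\textbf{Step 3: The run on the planted transcript.}
We claim that, on $\Sim(Y^{0123})$,
\begin{equation}\label{eq:three}
\Pr[b_2\text{ is not settled}],\quad\Pr[b_3\text{ is not settled}],\quad\Pr[a\text{ is marked}]\quad\text{are each at most }0.03.
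\end{equation}
Let $\Gamma=\{(Z_0,Z_1)\notin E,\ p_0(Z_1)\le100\,\bar p(Z_1)\}$. Our assumption on $Q(E)$ gives $\Pr[\Gamma^c]\le0.02$. Restricted to $\Gamma$, the law of $(Z_0,Z_1)$ is at most $K\cdot P_0\otimes\bar P$, where $K=4\cdot10^4m$. For $j\in\{2,3\}$, the arm $b_j$ is generated from $Z_1$ by a Markov kernel that carries $\bar P$ to $u$. So the law of $(Z_0,b_j)$, restricted to $\Gamma$, has a density $\kappa\le K$ with respect to $P_0\otimes u$. Since $b_j\sim u$, we also have $\int\kappa(z,b)P_0(dz)\le1$ for every $b$. Therefore
\[
\E\Big[\Big(\frac1m\sum_{c\in\calD}\kappa(Y_c,b)\Big)^2\Big]\le1+\frac Km.
\]
Let $f(y,b)$ be the probability that $b$ is not settled on $\Sim(y)$. By Cauchy--Schwarz and (A2),
\[
\E\big[f(Y^0,b_j)\mathbf 1_\Gamma\big]=\sum_{b\in W}u_b\,\E\Big[f(Y,b)\,\frac1m\sum_{c\in\calD}\kappa(Y_c,b)\Big]\le\sqrt{3\eps(1+K/m)}<0.004.
\]
Let $f'(y,c)$ be the probability that $c$ is marked on $\Sim(y)$. Restricted to $\Gamma$, the law of $Z_0$ is at most $KP_0$. So by (A3),
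\[
\E\big[f'(Y^0,a)\mathbf 1_\Gamma\big]\le\frac Km\sum_{c\in\calD}\E f'(Y,c)\le\frac{K\eps}{m}<0.004.
\]
Adding $\Pr[\Gamma^c]$ and the error $12\eps$ from \eqref{eq:hide} proves \eqref{eq:three}.

\medskip\noindent\textbf{Step 4: The switch.}
Build $Y^{\mathrm{rev}}$ like $Y^{0123}$, from the same $Y$ and $a$, but with the path reversed. On $O$, it holds $Z_3,Z_2,Z_1,Z_0$ in coordinates $a,b_3,b_2,b_1$. By reversibility, \eqref{eq:three} holds for $\Sim(Y^{\mathrm{rev}})$ with $b_1$ in place of $b_3$.

Construct $\Trs=\Sim(Y^{0123})$ and $\Sim(Y^{\mathrm{rev}})$ from the same underlying transcript. On $O$, obtain $\Trs'$ from $\Sim(Y^{\mathrm{rev}})$ by moving rows $b_1,b_2,b_3,a$ to indices $a,b_1,b_2,b_3$, respectively. Then $\Trs$ and $\Trs'$ agree outside these four indices. At each of the four, both transcripts begin with the same stream:
\[
\begin{array}{l|cccc}
\text{index}&a&b_1&b_2&b_3\\ \hline
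\text{stream}&Z_0&Z_1&Z_2&Z_3\\
\text{entries of the stream used in }\Trs&t&\tau_{b_1}&\tau_{b_2}&\tau_{b_3}\\
\text{entries of the stream used in }\Trs'&\tau_{b_1}&\tau_{b_2}&\tau_{b_3}&t\\
\text{guaranteed common prefix}&\tau_{b_1}&\tau_{b_2}&\tau_{b_2}&\tau_{b_3}
\end{array}
\]
Run the algorithm on both transcripts with the same independent seed. By symmetry, given everything but the seed, the run on $\Trs'$ has the law of the relabeled run on $\Sim(Y^{\mathrm{rev}})$. Since $\Pr[O]>5\cdot0.03$, the following hold together with $O$ with positive probability:
\begin{itemize}
\item on $\Trs$, the indices $b_2$ and $b_3$ are settled;
\item on $\Trs'$, index $a$ is pulled at most $\tau_{b_1}$ times, index $b_1$ is pulled at most $\tau_{b_2}$ times, and index $b_3$ is not marked.
\end{itemize}
The two runs coincide up to and including the first request for an entry beyond one of the four common prefixes. Such a request at $b_2$ or $b_3$ is excluded by the first item, and at $a$ or $b_1$ by the second. So the runs are identical. But index $b_3$ is marked in one and not in the other, a contradiction.\qed

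\section{Proof of Proposition~\ref{prop:eval}}\label{app:eval}

\noindent\textbf{Part (a).}
Let $\sigma$ have level $1/2$, and let $t=\lfloor1/(32h_b)\rfloor$. By (F1), $\Pr_{\nu_b}[\sigma\le t]\le3/4$, so $\E_{\nu_b}[\sigma]\ge1/(128h_b)$. For the upper bound, take $\tau_b=\lceil\log(4n)/h_b\rceil$. By (F2), each $\{b\}$ is $(1,1/(4n))$-testable. So $B$ is $(1,1/4)$-testable, and Lemma~\ref{lem:screen} applies.

\medskip\noindent\textbf{Part (b).}
We adapt the one-arm argument of \cite{CLQ1}. It suffices to bound the cost of a screen $\sigma$ of level $1/8$, and we may assume that this cost is finite. For each nonempty $G_r$, let $x_r=\min_{b\in G_r}d_b\E_{\nu_b}[\sigma]$. The cost of $\sigma$ is then at least $\sum_rH_rx_r$. If $G_0$ is nonempty, then $x_0\ge1/4$.

For $r\ge1$, let $b$ attain the minimum, so that $d_b=2\KL(\nu_b,\nu_1)$. Pinsker's inequality gives $\Pr_{\nu_b}[\sigma\le1/(16d_b)]\le1/8+1/8$, and hence $x_r\ge3/64$. By Markov's inequality, the event
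\[
F_r=\{1/(16d_b)<\sigma\le4x_r/d_b\}
\]
has $\Pr_{\nu_b}[F_r]\ge1/2$. Apply (F3) to $\sigma$ truncated at $\lceil4x_r/d_b\rceil$, and use $\kl(p,q)\ge p\log(1/q)-\log2$. This gives $\Pr_{\nu_1}[F_r]\ge e^{-x_r}/4$.

On $F_r$ we have $4^r<16\sigma$ and $1/x_r<4^{r+2}/\sigma$. Summing a geometric series shows that $\sum_{r\ge1}\mathbf 1_{F_r}/x_r\le342\cdot\mathbf 1\{\sigma<\infty\}$. Taking expectations under $\nu_1$,
\[
\sum_{r\ge1}e^{-2x_r}\le\sum_{r\ge1}\frac{e^{-x_r}}{x_r}\le4\cdot\frac{342}{8}=171.
\]
By Jensen's inequality, $\Ent-2\sum_r(H_r/H)x_r\le\log\sum_{r\ge0}e^{-2x_r}\le\log172$. Together with $x_r\ge3/64$, this gives $\sum_rH_rx_r\gtrsim H(1+\Ent)$.

\medskip\noindent\textbf{Part (c).}
For $b\in G_r$, take $\tau_b=t_r=\lceil32\cdot4^r\log(4H/H_r)\rceil$. Consider the event that the first $t_r$ entries of a stream have average below $\mu_1-2^{-r-2}$. By the Gaussian tail bound, it has $P_0$-probability at most $H_r/(4H)$, and $P_b$-probability at least $3/4$ for $b\in G_r$. So $B$ is $(1,1/4)$-testable, and Lemma~\ref{lem:screen} gives $V(\nu)\lesssim\sum_b\tau_b\lesssim H(1+\Ent)$. The reverse inequality is (b).

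\medskip\noindent\textbf{Part (d).}
In both instances $h_b\asymp\Delta^2$. Part (a) gives the lower bound for $\nu^\parallel$ and the upper bound for $\nu^\perp$. For $\nu^\parallel$, one likelihood ratio test with $\tau_b=\lceil(\log4)/h_b\rceil$ serves every $b$, so Lemma~\ref{lem:screen} gives $V(\nu^\parallel)\lesssim n\Delta^{-2}$.

For $\nu^\perp$, the $\chi^2$ divergence of $\frac1{n-1}\sum_b(\nu_b^\perp)^{\otimes t}$ from $(\nu_1^\perp)^{\otimes t}$ equals $(e^{t\Delta^2}-1)/(n-1)$. At $t=\lfloor\Delta^{-2}\log(1+(n-1)/4)\rfloor$, the total variation distance is therefore at most $1/4$. Any screen of level $1/2$ then has $\sum_b\Pr_{\nu_b^\perp}[\sigma>t]\ge(n-1)/4$. Hence $V(\nu^\perp)\ge(n-1)(t+1)/4\gtrsim n\Delta^{-2}\log n$.\qed

\section{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

\subsection{Lower Bounds}

Let $\Alg$ be symmetric and $1/16$-correct for $\TopK$ over $\bS_n(\nu)$. Proposition~3 of \cite{SJR}, taken at $\delta=1/16$, gives $\E_\nu[N_a]\gtrsim U_a$ for every arm $a$ (see also \cite{CLQk}).

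For the entropy term we use the restriction argument of \cite{SJR,CLQk}. By simulating arms $1,\dots,k-1$, we turn $\Alg$ into a $1/16$-correct best-arm algorithm for the permutations of $(\nu_k,\dots,\nu_n)$, at no greater cost. Its gaps are $\Delta_{k+1},\dots,\Delta_n$. Corollary~\ref{cor:gauss} gives $\E_\nu[T]\gtrsim H^-(1+\Ent^-)$, where $H^-$ and $\Ent^-$ are computed from these gaps. Simulating arms $k+2,\dots,n$ and reflecting the rewards gives $\E_\nu[T]\gtrsim H^+(1+\Ent^+)$ for the gaps $\Delta_1,\dots,\Delta_k$.

The entropy of a mixture of two distributions exceeds their weighted average entropy by at most $\log2$. So $H\cdot\Ent\le H^+\Ent^++H^-\Ent^-+H\log2$, and $\E_\nu[T]\gtrsim C_k(\nu)$.

If $\Alg$ is also $\delta$-correct over $\calG$, moving $\mu_a$ by slightly more than $\Delta_a$ changes the answer. Then (F3) gives $\E_\nu[N_a]\gtrsim\Delta_a^{-2}\log(1/\delta)$, and so $\E_\nu[T]\gtrsim H\log(1/\delta)$.

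\subsection{Upper Bounds}

It suffices to treat $\calG$, which contains $\bS_n(\nu)$. As in \cite{AKL,YZZ}, we repeat a trial tuned to $\nu$ and run a fallback algorithm alongside it. Let $\theta=(\mu_k+\mu_{k+1})/2$. For $a\in G_r$ we have $2^{-r-2}<|\mu_a-\theta|\le2^{-r}$. Given $\gamma\le1/32$, put
\[
\gamma_r=\gamma H_r/H,\qquad t_a=\big\lceil512\big(U_a+4^r\log(1/\gamma_r)\big)\big\rceil\quad(a\in G_r).
\]
Let $t_r^+$ be the minimum of $t_a$ over $a\in G_r$ with $a\le k$, and let $t_r^-$ be the minimum over $a\in G_r$ with $a>k$, whenever these sets are nonempty. To \emph{label} an arm, sample it until one of the following happens, for some $r$ and some integer $j\ge1$. If its average after $jt_r^+$ samples is at least $\theta+2^{-r-3}$, label it $+$. If its average after $jt_r^-$ samples is at most $\theta-2^{-r-3}$, label it $-$.

The Gaussian tail bound gives three properties, each with a mirror image for the opposite sign.
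\begin{enumerate}
\item Any arm with mean at most $\theta$ is labeled $+$ with probability at most
\[
\sum_{r,j}\exp(-jt_r^+4^{-r}/128)\le\sum_{r,j}\gamma_r^j\le2\gamma.
\]
\item Let $c>k$ be an arm of $\nu$, and let $a$ attain $t_r^+$. Then $\theta+2^{-r-3}-\mu_c\ge(\mu_a-\mu_c)/8$ and $4^r(\mu_a-\mu_c)^2\ge1/4$. So $c$ is labeled $+$ through the pair $(r,j)$ with probability at most
\[
\exp\big(-jt_a(\mu_a-\mu_c)^2/128\big)\le\big(\gamma_r(c-k+1)^{-4}\big)^j.
\]
The sum of these bounds over $j$, $r$ and $c>k$ is at most $\gamma$.
\item An arm $a\le k$ of $\nu$ in $G_r$ is still unlabeled after $jt_r^+$ samples with probability at most $\exp(-jt_r^+4^{-r}/128)\le2^{-j}$. Labeling it thus takes at most $2t_a$ samples in expectation.
\end{enumerate}

In trial $l=1,2,\dots$, set $\gamma=\delta2^{-l-2}$ and label every arm twice, with fresh samples. Abandon the trial if it needs more than $32\sum_at_a$ samples. If the two labelings agree and have exactly $k$ plus signs, return those $k$ arms.

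Consider any instance in $\calG$, and suppose that the first labeling selects a wrong set of size $k$. Some arm labeled $+$ then has a smaller mean than some arm labeled $-$. Either the former has mean at most $\theta$, or the latter has mean at least $\theta$. By property~1, the second labeling repeats that label with probability at most $2\gamma$. The total error probability of all trials is therefore at most $\delta/2$.

On a permutation of $\nu$, properties~2 and~3 and Markov's inequality show that each trial returns with probability at least $1-4\gamma-1/8\ge3/4$. Trial $l$ costs at most $32\sum_at_a\lesssim C_k(\nu)+H(l+\log(1/\delta))$. The expected total cost is thus $\lesssim C_k(\nu)+H\log(1/\delta)$.

To ensure termination on all of $\calG$, alternate samples with an independent algorithm that is $\delta/2$-correct over $\calG$, and return the first answer. Uniform sampling, stopped when time-uniform confidence intervals separate $k$ arms from the rest, will do. The combined algorithm is $\delta$-correct over $\calG$, and its cost is at most twice that of the trials.\qed

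\end{document}
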